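\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A square-root law for Dynkin games with crossing payoffs\\ and random intervention times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Dynkin games in which the players may stop only at the signals of a common renewal process of rate $\lambda$, and in which the two stopping payoffs may cross, as they do for a convertible bond. The payoffs are bounded It\^o processes with bounded coefficients in a Brownian filtration, and the volatility of their difference has H\"older continuous paths. No Markov property or ellipticity is assumed. For almost every constant shift of one payoff, we find the exact term of order $\lambda^{-1/2}$ in the value, for any rule that splits ties in fixed proportions. For Poisson signals, the price of having priority is an expected binary entropy. An example shows that exceptional shifts can occur. There are none for the perpetual Black--Scholes convertible bond, where the term is explicit.
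\end{abstract}

\noindent\textbf{Key words.} constrained Dynkin game, crossing payoffs, priority rule, continuity correction, reflected BSDE, convertible bond.

\smallskip
\noindent\textbf{AMS subject classifications.} 60G40, 91A05, 91G80, 60K05.

\section{Introduction}

In a Dynkin game \cite{Dynkin,Neveu}, a maximizer receives $L$ if she stops first and $U$ if her opponent does. Liang and Sun \cite{LS} restricted both players to the arrival times of a Poisson process of intensity $\lambda$, which models a lack of liquidity. Under the order condition $L\le U$, they solved this game in a non-Markovian setting. For continuous payoffs, they showed that its value $v^\lambda$ converges to the unconstrained value $v$. The effect of illiquidity is therefore measured by $v^\lambda-v$. For their main application, the convertible bond, they asked at what rate this difference vanishes.

A convertible bond violates the order condition, since the conversion value can rise above the call price. In continuous time this is harmless, because the game ends when the payoffs meet. Under the constraint, the payoffs may cross between two signals. Both players then want to stop, and the rule for ties matters. This paper computes the resulting effect on the value.

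Our main result is the expansion
\begin{equation}\label{intro}
v^\lambda=v+\frac1{\sqrt\lambda}\,\E\big[e^{-r\zeta}\,|\Sigma_\zeta|\,H_\beta(\theta)\,\one_G\big]+o(\lambda^{-1/2}).
\end{equation}
Here $\zeta$ is the time at which the payoffs meet, $\Sigma$ is the volatility of $U-L$, and $G$ is the event that the unconstrained game lasts until $\zeta$. A tie pays $(1-\beta)L+\beta U$. The random weight $\theta$ is such that the unconstrained value process behaves like $(1-\theta)L+\theta U$ just before $\zeta$. The function $H_\beta$ depends only on $\beta$ and the law of the signals, which may form any renewal process whose gaps have three moments. For Poisson signals,
\begin{equation}\label{poisson}
\sqrt2\,H_\beta(\theta)=
\begin{cases}(1-\theta)\log\dfrac{1-\beta}{1-\theta},&\theta>\beta,\\[2mm]
\theta\log\dfrac{\theta}{\beta},&\theta<\beta,\end{cases}
\end{equation}
and $H_\beta$ vanishes at $0$, $\beta$ and $1$.

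We prove (\ref{intro}) for bounded It\^o payoffs with bounded coefficients and H\"older continuous $\Sigma$, after $U$ is replaced by $U+\kappa$, for almost every $\kappa>L_0-U_0$. For a convertible bond this means almost every call price above the initial conversion value. The drifts, the running payoff and the horizon may depend on the past in any measurable way. Even the existence of $\theta$ is therefore part of the result. In this generality, ``almost every'' cannot be replaced by ``every''.

For the perpetual Black--Scholes bond of \cite{LS}, the expansion holds at every call price above the initial conversion value. On an explicit interval of coupon rates, illiquidity \emph{raises} the bond price by an amount of exact order $\lambda^{-1/2}$. Outside this interval the effect is $o(\lambda^{-1/2})$. The interval contains part of the case left open in \cite{LS}. It also contains a case in which the preprint of \cite{LS} reports the rate $1/\lambda$; we explain the discrepancy in section \ref{sec:bond}.

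We next describe the closest earlier work. Dupuis and Wang \cite{DW02,DW05} found corrections of order $1/\lambda$ in one-dimensional stopping problems with smooth fit. For game options \cite{Kifer} and doubly reflected BSDEs, error bounds are known both for grids \cite{Chass} and for penalization \cite{LP}. Howison, Reisinger and Witte \cite{HRW} proved that a concave kink in an American payoff leads to a penalization error $O(\lambda^{-1/2})$, and computed it formally in a one-dimensional example. Hobson, Liang and Wang \cite{HLW1} introduced the tie rule used here and solved the perpetual Black--Scholes bond with Poisson signals at fixed $\lambda$; see also \cite{HLW2}.

Formula (\ref{intro}) is a nonlinear relative of the continuity correction for barrier crossing, due to Siegmund \cite{Sieg} and Broadie, Glasserman and Kou \cite{BGK}. In that problem there are no players. Gobet and Menozzi obtained the exact correction for nondegenerate diffusions \cite{GM10} and error bounds for It\^o processes \cite{GM07}. Their expansion uses the regularity of a PDE solution. We replace this tool by a comparison with the Brownian meander and by differentiation in $\kappa$. The random walk problem that arises near $\zeta$ is a generalized parking problem \cite{WLK}, which we solve by the ladder height method of \cite{DLT,WLK}.

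Section 2 formulates the game and states the results. Section 3 proves the expansion for games that we call regular. Section 4 shows that almost every shift is regular and gives the counterexample. Section 5 treats convertible bonds.

\section{Constrained Dynkin games with crossing payoffs}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F=(\F_t)$. Let $r>0$, and let the horizon $T\in(0,\infty]$ be an $\mathbb F$-stopping time.

\begin{assumption}\label{ass}
(i) The running payoff $f$ is bounded and progressively measurable. The payoffs $L$ and $U$ are bounded It\^o processes on $[0,\infty)$ with bounded drifts and volatilities, and $L_0<U_0$.

(ii) The volatility $\Sigma\in\mathbb R^d$ of $D:=U-L$ has locally H\"older continuous paths of some fixed order $2a\in(0,1/2]$.

(iii) The signal times are $T_n=(E_1+\dots+E_n)/\lambda$. The $E_i$ are positive, i.i.d.\ and independent of $W$, with $\E E_1=1$ and $\E E_1^3<\infty$.
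\end{assumption}

Let $\mathbb G=(\G_t)$ be the augmented filtration of $W$ and the signals. The minimizer and the maximizer choose $\mathbb G$-stopping times $\sigma$ and $\tau$ with values in $\{T_1,T_2,\dots,\infty\}$. For a tie parameter $\beta\in[0,1]$, the payoff is
\begin{align*}
R(\sigma,\tau)={}&\int_0^{\sigma\wedge\tau\wedge T}e^{-rs}f_s\,ds+e^{-rT}\xi\one_{\{\sigma\wedge\tau\ge T\}}
+e^{-r\tau}L_\tau\one_{\{\tau<\sigma\wedge T\}}\\
&+e^{-r\sigma}U_\sigma\one_{\{\sigma<\tau\wedge T\}}+e^{-r\tau}(L_\tau+\beta D_\tau)\one_{\{\tau=\sigma<T\}}.
\end{align*}
The rule in \cite{LS} is $\beta=0$. The upper and lower values are
\[
\overline v^\lambda=\inf_\sigma\sup_\tau\E R(\sigma,\tau),\qquad
\underline v^\lambda=\sup_\tau\inf_\sigma\E R(\sigma,\tau).
\]
When $D<0$, either player can secure the tie payoff by stopping. This leads to the ordered barriers
\[
\cL=L-\beta D^-,\qquad \cU=U+(1-\beta)D^-=\cL+D^+ .
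\]
We take the terminal payoff between them: $\xi=\min\{\cU_T,\max\{\xi_0,\cL_T\}\}$, where $\xi_0$ is any $\F_T$-measurable variable. The terminal term is zero when $T=\infty$.

The unconstrained game is the standard Dynkin game with barriers $\cL$ and $\cU$. Its value process $V$ is the unique bounded continuous solution on $[0,T]$ of
\begin{equation}\label{rbsde}
\begin{gathered}
dV_t=(rV_t-f_t)\,dt-dK^+_t+dK^-_t+Z_t\,dW_t,\qquad V_T=\xi\ \text{ on }\{T<\infty\},\\
\cL\le V\le\cU,\qquad (V-\cL)\,dK^+=(\cU-V)\,dK^-=0,
\end{gathered}
\end{equation}
where $K^\pm$ are continuous, nondecreasing and start at zero. See \cite{CK}, and \cite{DQS} for barriers that may touch. These results apply after we discount, freeze the payoffs at $T$, and map $[0,\infty]$ onto $[0,1]$. Mokobodzki's condition holds by Tanaka's formula for $\cL$.

Put $v=V_0$ and
\[
Y=V-\cL,\qquad\text{so that}\qquad 0\le Y\le D^+ .
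\]
On $\{D>0\}$, Tanaka's formula for $V-L$ and $U-V$ gives $dK^\pm\le C\,dt$, as in \cite[Proposition 4.2]{EK}. Hence \emph{$Y$ has bounded drift on $\{D>0\}$}. Until the next zero of $D$, equation (\ref{rbsde}) does not involve $\beta$, so $Y$ and $v$ do not depend on $\beta$.

\subsection{Main results}

Let $\zeta_x=\inf\{t\ge0:D_t\le -x\}$ and $\zeta=\zeta_0$. Define
\[
\cC=\{\zeta<T,\ \Sigma_\zeta\ne0\},\qquad G=\cC\cap\{L_t<V_t<U_t\text{ for all }t<\zeta\}.
\]

\begin{definition}\label{def}
The game is \emph{regular} if the following conditions hold.

(R1) $\Pb(\zeta=T<\infty)=0$.

(R2) There is an $\F_\zeta$-measurable $\theta\in[0,1]$, equal to zero off $\cC$, such that
\[
\lim_{\eps\downarrow0}\ \sup_\nu\ \frac1\eps\,\E\big[\,|Y_\nu-\theta D^+_\nu|\,;\ \cC,\ \nu\le\zeta_\eps\wedge T,\ D_\nu\le\eps\big]=0,
\]
where $\nu$ ranges over the $\mathbb F$-stopping times.

(R3) Almost surely on $\cC\cap\{0<\theta<1\}\cap\{K^+_\zeta=K^-_\zeta=0\}$,
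\[
k:=\inf_{t<\zeta}\frac{\min\{Y_t,D_t-Y_t\}}{\min_{s\le t}D_s}>0 .
\]
\end{definition}

Regularity depends neither on $\beta$ nor on the signals. By (R2), $\theta$ is the limit in probability on $\cC$ of $Y_{\zeta_{-\eps}}/\eps$.

Consider the symmetric random walk whose steps have the law of $\Delta=\sqrt{E_1}\,\mathcal N$, where $\mathcal N$ is an independent standard normal variable. Let $\Gamma$ be its first ascending ladder height. Since $\E|\Delta|^3<\infty$, we have $\E\Gamma^2<\infty$ \cite{Doney}. Put
\[
F(z)=\frac{\E[\Gamma\wedge z^+]}{\E\Gamma},\qquad
\Phi(p)=\int_0^\infty\big(F(z)\wedge p-pF(z)\big)\,dz,\quad p\in[0,1].
\]
Thus $F$ is the distribution function of the overshoot of the walk over a remote level. Finally, set $H_\beta(\beta)=0$ and
\[
H_\beta(\theta)=(1-\beta)\,\Phi\Big(\frac{\theta-\beta}{1-\beta}\Big)\ \text{ if }\theta>\beta,\qquad
H_\beta(\theta)=-\beta\,\Phi\Big(\frac{\beta-\theta}{\beta}\Big)\ \text{ if }\theta<\beta .
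\]
This function is continuous and vanishes at $0$ and $1$.

\begin{theorem}\label{thm:exp}
Under Assumption \ref{ass}, both $\overline v^\lambda$ and $\underline v^\lambda$ equal $v+O(\lambda^{-1/2})$. If the game is regular, then
\[
\lim_{\lambda\to\infty}\sqrt\lambda\,(\overline v^\lambda-v)=\lim_{\lambda\to\infty}\sqrt\lambda\,(\underline v^\lambda-v)
=\E\big[e^{-r\zeta}|\Sigma_\zeta|H_\beta(\theta)\one_G\big].
\]
\end{theorem}

\begin{theorem}\label{thm:ae}
Under Assumption \ref{ass}, the game with data $(L,U+\kappa,f,\xi_0,T)$ is regular for Lebesgue almost every $\kappa>-D_0$.
\end{theorem}

For Poisson signals, $\Delta$ has a Laplace law and $\Gamma$ is exponential with rate $\sqrt2$. The substitution $u=F(z)$ gives $\Phi(p)=-(1-p)\log(1-p)/\sqrt2$, and (\ref{poisson}) follows. Comparing $\beta=0$ with $\beta=1$ gives the price of priority.

\begin{corollary}
Let Assumption \ref{ass} hold with Poisson signals, and let $v^\lambda(\beta)$ denote the upper or lower value. If the game is regular, then
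\[
\lim_{\lambda\to\infty}\sqrt{2\lambda}\,\big(v^\lambda(0)-v^\lambda(1)\big)
=\E\Big[e^{-r\zeta}|\Sigma_\zeta|\Big(\theta\log\frac1\theta+(1-\theta)\log\frac1{1-\theta}\Big)\one_G\Big].
\]
\end{corollary}

\subsection{Examples}

(i) \emph{Non-Markovian convertible bonds.} Let $L$ be the conversion value, $U$ the call price and $f$ the coupon. Within the bounds of Assumption \ref{ass}, the stock volatility may be stochastic, rough or path dependent. The horizon may be a maturity or any other stopping time. The expansion then holds for almost every constant call price above $L_0$.

(ii) \emph{Equally spaced dates.} If $E_1\equiv1$, the theorems compare a game option exercisable on a grid with its continuous-time version. Here $\Phi'(0+)=\int_0^\infty(1-F)\,dz\approx0.5826$ is the constant of \cite{Sieg,BGK}. The concave function $\Phi$ lies below its tangent at zero because the player who loses from an overshoot stops early.

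\section{Proof of Theorem \ref{thm:exp}}

We first solve the problem seen near the crossing, on the scale $\eps:=\lambda^{-1/2}$. Write $Pu(z)=\E u(z+\Delta)$. Let $p(\theta)=(\theta-\beta)/(1-\beta)$ if $\theta>\beta$, and $p(\theta)=0$ otherwise.

\begin{lemma}\label{lem:cell}
There are $1$-Lipschitz functions $u_\theta$ on $\mathbb R$, $\theta\in[0,1]$, jointly continuous in $(\theta,z)$, with the following properties.

(i) $u_\theta(z)=z^+-\beta z^--\theta z$ if $F(z)\le p(\theta)$.

(ii) $Pu_\theta(z)\le u_\theta(z)$ and $u_\theta(z)\ge-\theta z$ if $F(z)>p(\theta)$.

(iii) Uniformly in $\theta$, the function $u_\theta$ is bounded on $[0,\infty)$ and tends to $H_\beta(\theta)$ at $+\infty$.
\end{lemma}

\begin{proof}
Let $m=\E\Gamma$, and let $\varrho$ be the renewal measure of $\Gamma$, including its atom at zero. We use the identity $m(F*\varrho)(z)=z^+$, the key renewal theorem and the Wiener--Hopf factorization \cite[Chapters XI and XII]{Feller}. For $p\in[0,1]$ define
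\[
w_p(z)=m\big((F\wedge p)*\varrho\big)(z)-pz=m(q_p*\varrho)(z)+pz^-,\qquad q_p=F\wedge p-pF .
\]
Then $0\le w_p(z)\le z^+-pz$, with equality on the right if $F(z)\le p$. Both $w_p+pz$ and $z^+-pz-w_p$ are nondecreasing, so $w_p$ is $1$-Lipschitz.

The renewal equation gives
\[
w_p(z)-\E w_p(z-\Gamma)=-m(p-F(z))^+ .
\]
The law of $\Delta$ is symmetric and continuous. Hence $I-P=(I-P_+)(I-P_-)$, where $P_\pm u(z)=\E u(z\pm\Gamma)$. It follows that
\[
Pw_p(z)-w_p(z)=m\big\{(p-F(z))^+-\E(p-F(z+\Gamma))^+\big\}\ge0,
\]
with equality if $F(z)\ge p$.

The function $q_p$ vanishes on $(-\infty,0]$, is dominated by the integrable decreasing function $1-F$ on $[0,\infty)$, and is $1$-Lipschitz in $p$. The measure $\varrho$ gives bounded mass to unit intervals. Thus $q_p*\varrho$ is bounded and is continuous in $p$, uniformly in $z$. By the key renewal theorem, $w_p(z)\to\Phi(p)$ as $z\to\infty$, and the convergence is uniform in $p$.

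Set $u_\theta=(1-\beta)w_{p(\theta)}$ for $\theta\ge\beta$, and $u_\theta=-\beta w_{1-\theta/\beta}$ for $\theta<\beta$. Since $F(z)=0$ exactly when $z\le0$, properties (i)--(iii) follow.
\end{proof}

For a process $X$, write $\tilde X_t=\int_0^te^{-rs}f_s\,ds+e^{-rt}X_t$. We use two facts about a game that ends at a signal $t<T$. If the minimizer stops at $t$, then $R\le\tilde\cU_t$. If the maximizer stops alone and $D_t\ge0$, then $R=\tilde L_t=\tilde V_t-e^{-rt}Y_t$.

Let $t^\sharp$ be the first signal strictly after $t$. Lorden's inequality \cite{Lorden} gives
\begin{equation}\label{lorden}
\sup_{t\ge0}\E(t^\sharp-t)^2\le C\eps^4 .
\end{equation}
By independence, this also holds at $\mathbb F$-stopping times, and $\mathbb F$-martingales are $\mathbb G$-martingales. Put $\sigma^*(s)=\inf\{t\ge s:V_t=\cU_t\}\wedge T$. If $D_s>0$, then $D\ge0$ on $[s,\sigma^*(s)]$.

\begin{lemma}\label{lem:crude}
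Let $s$ be zero, or a $\mathbb G$-stopping time with values in the signal times. Consider an event in $\G_s$ on which $s<T\wedge\tau$, $D_s>0$ and $\sigma=\sigma^*(s)^\sharp$. On this event, for $\eps\le1$,
\[
\E[R(\sigma,\tau)\mid\G_s]\le\tilde V_s+C\eps e^{-rs}.
\]
\end{lemma}

\begin{proof}
With $s'=\sigma^*(s)$, the two facts above and $\xi\le\cU_T$ give
\[
R\le\tilde V_{\tau\wedge s'}+\one_{\{s'<T\}}\sup_{s'\le t\le s'^\sharp}|\tilde\cU_t-\tilde\cU_{s'}| .
\]
Since $K^-$ is constant on $[s,s']$, the process $\tilde V$ is a supermartingale there. The signals after $s$ form a new renewal process independent of $W$. By (\ref{lorden}) and the bounds on the coefficients, the last term has conditional mean at most $C\eps e^{-rs}$.
\end{proof}

Exchanging the players replaces $(L,U,f,\xi,\beta)$ by $(-U,-L,-f,-\xi,1-\beta)$. It preserves $D$ and regularity, and replaces $(V,Y,\theta)$ by $(-V,D^+-Y,1-\theta)$, the last on $\cC$. Moreover, $H_{1-\beta}(1-\theta)=-H_\beta(\theta)$. Since $\underline v^\lambda\le\overline v^\lambda$, we only need upper bounds for $\overline v^\lambda$.

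Lemma \ref{lem:crude} with $s=0$ proves the first assertion of the theorem. For a regular game, it remains to show that
\begin{equation}\label{goal}
\limsup_{\eps\downarrow0}\frac{\overline v^\lambda-v}{\eps}\le\E[h\one_G],\qquad h:=e^{-r\zeta}|\Sigma_\zeta|H_\beta(\theta)\one_\cC .
\end{equation}

\noindent\emph{Step 1. A strategy for the minimizer.}
Fix $\eta>0$, $A>0$ and an integer $n\ge2$, and take $\eps<D_0/A$. Let $\sigma^*=\sigma^*(0)$, so that $\sigma^*\le\zeta\wedge T$. Define
\[
\rho=\zeta_{-A\eps},\qquad \Lambda=\{\rho<\sigma^*,\ |\Sigma_\rho|>\eta\}.
\]
On $\Lambda$, let $s_0=\rho$ and $s_j=s_{j-1}^\sharp$, and put
\[
\hat\theta=\frac{Y_\rho}{D_\rho},\qquad z_j=\frac{D_{s_j}}{\eps|\Sigma_\rho|},\qquad N=\inf\{j\ge1:F(z_j)\le p(\hat\theta)\}.
\]
The minimizer uses
\[
\sigma=\begin{cases}(\sigma^*)^\sharp&\text{off }\Lambda,\\ s_N&\text{on }\Lambda\cap\{N\le n\},\\ (\sigma^*(s_n)\vee s_n)^\sharp&\text{on }\Lambda\cap\{N>n\}.\end{cases}
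\]
Let $\tau$ be any strategy of the maximizer, and put $\Lambda'=\Lambda\cap\{\tau>\rho\}\in\G_\rho$. All error terms below are uniform in $\tau$. The constants $C$ do not depend on $\eta$, $A$ or $n$.

\smallskip
\noindent\emph{Step 2. The game away from the crossing.}
Let $t_1=\rho$ on $\Lambda'$, and $t_1=\tau\wedge\sigma^*$ elsewhere. This is a stopping time with $K^-_{t_1}=0$. Hence
\[
\E\tilde V_{t_1}\le v-\E[e^{-r\rho}K^+_\rho\one_{\Lambda'}].
\]
On $\Lambda\setminus\Lambda'$ we have $R=\tilde V_{t_1}-e^{-r\tau}Y_\tau$.

Off $\Lambda$ we have $R\le\tilde V_{t_1}$, unless $\sigma^*<\tau\wedge T$. In that case $R-\tilde V_{t_1}$ is at most the increment of $\tilde\cU$ over $[\sigma^*,(\sigma^*)^\sharp\wedge T]$. The part due to $\tilde U$ contributes $O(\eps^2)$ to the expectation. The remaining part is at most
\[
e^{-r\sigma^*}\one_{\Lambda^c\cap\{\sigma^*<T\}}\sup_{\sigma^*\le t\le(\sigma^*)^\sharp}D_t^- .
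\]
After division by $\eps$, this variable is bounded in $L^2$. It tends to zero in probability on $\{\sigma^*<\zeta\}$, where $D_{\sigma^*}>0$. It also does so on $\{\sigma^*=\zeta,\ |\Sigma_\zeta|>\eta\}$, where $\Lambda$ holds eventually. On the remaining event its expectation has upper limit at most $C\eta$, by continuity of $\Sigma$. Therefore
\begin{equation}\label{outer}
\E R\le v+\E\big[(R-\tilde V_\rho-e^{-r\rho}K^+_\rho)\one_{\Lambda'}\big]
-\E\Big[e^{-r\rho}\min_{t\le\rho}Y_t\,\one_{\Lambda\setminus\Lambda'}\Big]+C\eta\eps+o(\eps).
\end{equation}

\noindent\emph{Step 3. The game near the crossing.}
Call a family $X_\eps$ \emph{negligible} if $\E[e^{-r\rho}\one_\Lambda|X_\eps|]\to0$. We have $\rho\uparrow\zeta$, so by (R1), $e^{-r\rho}\one_\Lambda\to0$ almost surely off $\cC$. By (\ref{lorden}), both $(s_n-\rho)/\eps^2$ and $D^*:=\sup_{[\rho,s_n]}|D|/\eps$ are bounded in $L^2$ on $\Lambda$. Put
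\[
\Delta_j=\frac{\Sigma_\rho\cdot(W_{s_j}-W_{s_{j-1}})}{\eps|\Sigma_\rho|}.
\]
Then $\E[\Delta_1^2\one_\Lambda]\le C$. For $j\ge2$, the conditional law of $\Delta_j$ given $\G_{s_{j-1}}$ is that of $\Delta$.

For $j\le n$, the following are negligible:
\begin{equation}\label{negl}
z_j-z_{j-1}-\Delta_j,\qquad (1+D^*)\one_{\{T\le s_n\}},\qquad \hat\theta-\theta,\qquad
\frac{Y_{s_n}-\hat\theta D^+_{s_n}}{\eps}\one_{\{s_n<T\}} .
\end{equation}
For the first, use the boundedness and continuity of $\Sigma$. For the second, note that $s_n\to\zeta<T$ in probability on $\cC$. For the last two, apply (R2) at $\rho$ and at $s_n$ with $A'\eps$ in place of $\eps$, on the event $\{D^*<A'\}$, and then let $A'\to\infty$. This is allowed because $s_n$ is an $\mathbb F$-stopping time once the signals are fixed.

On $\Lambda'$, let $J$ be the smallest of $n$, $N$ and the index $j$ with $s_j=\tau$. Write $u=u_{\hat\theta}$. The process
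\[
Q_t=\tilde L_t+\hat\theta e^{-rt}D_t,\qquad t\ge\rho,
\]
has bounded drift and starts from $\tilde V_\rho$. Hence $\E[(Q_{s_J\wedge T}-\tilde V_\rho)\one_{\Lambda'}]=O(\eps^2)$. We now bound $\E[R\mid\G_{s_J\wedge T}]-Q_{s_J\wedge T}$.

If $s_J\ge T$, it is at most $C\eps e^{-r\rho}D^*$. If $s_J<T$ and the game ends at $s_J$, it is at most
\[
\eps e^{-rs_J}|\Sigma_\rho|\,u(z_J).
\]
This follows from Lemma \ref{lem:cell}(i) when the minimizer stops, and from Lemma \ref{lem:cell}(ii) when the maximizer stops alone. In the remaining case, $J=n<N$ and $z_n>0$. Lemma \ref{lem:crude} then gives the bound $e^{-rs_n}(Y_{s_n}-\hat\theta D_{s_n}+C\eps)$.

Since $u$ is bounded on $[0,\infty)$, these bounds and (\ref{negl}) give
\begin{equation}\label{inner0}
\frac1\eps\E[(R-\tilde V_\rho)\one_{\Lambda'}]
\le\E\big[e^{-r\rho}|\Sigma_\rho|u(z_J)\one_{\Lambda'}\big]+C\,\E\big[e^{-r\rho}\one_{\Lambda\cap\{N>n\}}\big]+o(1).
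\end{equation}

For $j\ge1$, we have $Pu(z_j)\le u(z_j)$ on $\{J>j\}$. As $u$ is Lipschitz, optional stopping and (\ref{negl}) allow us to replace $u(z_J)$ in (\ref{inner0}) by $u(z_1)$, and then by $u(A/|\Sigma_\rho|+\Delta_1)$. By Lemma \ref{lem:cell}(iii), we may replace this by $H_\beta(\hat\theta)$ at a cost $\omega_1(A)$, where $\omega_1(A)\to0$ as $A\to\infty$.

On $\{N>n\}$, all of $z_1,\dots,z_n$ are positive. So for every $y>0$, the last expectation in (\ref{inner0}) has upper limit at most $C/y^2$ plus the probability that the random walk stays above $-A/\eta-y-1$ for $n-1$ steps. This probability tends to zero as $n\to\infty$. We conclude that
\begin{equation}\label{inner}
\frac1\eps\E[(R-\tilde V_\rho)\one_{\Lambda'}]\le\E[h\one_{\Lambda'}]+\omega_1(A)+\omega_2(n,A,\eta)+o(1),
\end{equation}
where $\omega_2\to0$ as $n\to\infty$.

\smallskip
\noindent\emph{Step 4. Conclusion.}
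Combining (\ref{outer}) and (\ref{inner}), and taking the supremum over $\tau$, we obtain
\[
\frac{\overline v^\lambda-v}{\eps}\le\E B_\eps+C\eta+\omega_1+\omega_2+o(1),
\]
where
\[
B_\eps=\one_\Lambda\max\Big\{h-\frac{e^{-r\rho}K^+_\rho}{\eps},\ -\frac{e^{-r\rho}}{\eps}\min_{t\le\rho}Y_t\Big\}\le h^+ .
\]
If $h=0$, then $B_\eps\le0$. Suppose that $h\ne0$, so that $\cC$ holds and $0<\theta<1$.

Off $G$, condition (R3) forces $K^-_\zeta>0$ or $K^+_\zeta>0$. In the first case $\sigma^*<\zeta$, and $\Lambda$ fails eventually. In the second, $K^+_\rho/\eps\to\infty$. In both cases $\limsup B_\eps\le0$.

On $G\cap\{|\Sigma_\zeta|\le\eta\}$ we have $B_\eps\le h+C\eta$. On $G\cap\{|\Sigma_\zeta|>\eta\}$, the event $\Lambda$ holds eventually, and (R3) gives $B_\eps\le\max\{h,-e^{-r\zeta}kA\}$.

Fatou's lemma now yields
\[
\limsup_{\eps\downarrow0}\E B_\eps\le\E[h\one_G]+C\eta+\E\big[(h^--e^{-r\zeta}kA)^+;\ G,\ h\ne0\big].
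\]
Letting $n\to\infty$, then $A\to\infty$ and finally $\eta\to0$ proves (\ref{goal}). \qed

\section{Regularity for almost every shift}

A superscript $\kappa$ refers to the game with payoff $U+\kappa$. Its gap is $D^\kappa=D+\kappa$ and its crossing time is $\zeta_\kappa$. Each of $\cL^\kappa$, $\cU^\kappa$ and $\xi^\kappa$ is nondecreasing and $1$-Lipschitz in $\kappa$. The same is therefore true of the value $V^\kappa$, and we take a version that is continuous in $(t,\kappa)$. It follows that $Y^\kappa$ is $1$-Lipschitz in $\kappa$. Finite variation parts and conditional expectations are taken jointly measurable in $\kappa$ \cite{SY}. Put
\[
M_t=\max_{s\le t}(-D_s).
\]

The map $\kappa\mapsto\zeta_\kappa$ is strictly increasing while it is finite. So, apart from countably many $\kappa$, condition (R1) holds and $\zeta_\kappa$ is almost surely not a dyadic rational. We discard those $\kappa$. Theorem \ref{thm:ae} then follows from Lemmas \ref{lem:slope} and \ref{lem:graze} below.

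\subsection{Existence of the weight $\theta$}

We begin with a survival estimate.

\begin{lemma}\label{lem:surv}
Let $\chi\le2\delta$ be a stopping time. Let $X\ge0$ be an It\^o process on $[0,\chi]$ with $X_0=x$. Suppose that its drift at time $s$ is at most $C_0s^{a-1/2}$ in absolute value, and that its volatility is bounded and has norm at least $\eta/2$. There are $\delta_0>0$ and $C$, depending only on $(C_0,a,\eta)$, such that $\Pb(\chi>s)\le Cx/\sqrt s$ whenever $\delta\le\delta_0$.
\end{lemma}

\begin{proof}
Let $\Pi=\sup_s\sqrt s\,\Pb(\chi>s)$, which is finite. Let $X'$ be the martingale part of $X$, stopped at $\chi$. Since $X\ge0$ and $X'$ has mean zero,
\[
\sup_t\E|X'_t|\le2x+2C_0\int_0^{2\delta}s^{a-1/2}\,\Pb(\chi>s)\,ds\le2x+C\delta^a\Pi .
\]
On $\{\chi>s\}$ we have $\langle X'\rangle_\infty>\eta^2s/4$. Burkholder's inequality \cite{Burk},
\[
y\,\Pb(\langle X'\rangle_\infty>y^2)\le C\sup_t\E|X'_t|,
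\]
gives $\Pi\le C(x+\delta^a\Pi)$. Hence $\Pi\le Cx$ for small $\delta$.
\end{proof}

\begin{lemma}\label{lem:slope}
Condition (R2) holds for almost every $\kappa>-D_0$.
\end{lemma}

\begin{proof}
When $D^\kappa$ is small, $Y^\kappa$ is determined by the rare paths on which $D^\kappa$ escapes from zero. On these paths we freeze the volatility and approximate the future value by a continuous functional of $W$. The resulting errors are small for most $\kappa$.

Let $\kappa$ range over a compact interval $I\subset(-D_0,\infty)$. The integrand in (R2) is at most $\eps$. It is therefore enough to work on
\[
\cC'=\{\zeta_\kappa<T\wedge n,\ |\Sigma_{\zeta_\kappa}|>\eta\}
\]
for fixed $n\in\mathbb N$ and $\eta>0$. Constants may depend on $I$, $n$ and $\eta$.

\smallskip
\noindent\emph{Step 1. Localization.}
Let $\mathcal E_{s,t}=D_t-D_s-\Sigma_s\cdot(W_t-W_s)$. After stopping $\Sigma$ so that its H\"older seminorm is bounded, we have $\|\mathcal E_{s,t}\|_{L^p}\le C_p(t-s)^{1/2+2a}$ for all $p$. Also,
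\[
\mathcal E_{s,t}=\mathcal E_{s,u}+\mathcal E_{u,t}+(\Sigma_u-\Sigma_s)\cdot(W_t-W_u).
\]
Kolmogorov's chaining argument, as in \cite[Theorem 3.1]{FH}, gives $|\mathcal E_{s,t}|\le C(\omega)(t-s)^{1/2+3a/2}$ on bounded time intervals.

For $\delta=2^{-j}$, let $\bb$ be the minimum of $T$ and the infimum of the times $t$ at which one of the inequalities
\begin{equation}\label{holder}
|\mathcal E_{s,t}|\le(t-s)^{1/2+a},\qquad|\Sigma_t-\Sigma_s|\le\eta/2,\qquad|D_t-D_s|\le\delta^{1/3}
\end{equation}
fails for some $s\in[(t-2\delta)^+,t]$. This is a stopping time, and (\ref{holder}) holds up to and including $\bb$. Almost surely, $\bb\ge T\wedge n$ for all small $\delta$.

\smallskip
\noindent\emph{Step 2. A measure on the shifts.}
Put $c_\delta=2\delta^{1/3}$. For each $q\in\delta\mathbb N$ with $q\le n+1$, choose continuous functions $\varphi_q^\kappa:C([0,q];\mathbb R^d)\to[0,c_\delta]$ such that
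\[
\Xi_q:=\sup_{\kappa\in I}\big|(Y^\kappa_q\wedge c_\delta)\one_{\{q<T\}}-\varphi^\kappa_q(W)\big|
\qquad\text{satisfies}\qquad\E\Xi_q\le\delta^2 .
\]
This is possible with finitely many distinct functions, since $Y^\kappa$ is Lipschitz in $\kappa$ and continuous functions are dense in $L^1$ of Wiener measure. Define
\[
\mu_\delta(dy)=c_\delta\,\Pb(\bb\le n+1,\ M_\bb\in dy)+\sum_q\E[\Xi_q;\ M_q\in dy].
\]
Its total mass is at most $C\delta^{1/3}$. Let $I_\eps=[\kappa-\eps,\kappa+\eps]$. By Lebesgue's differentiation theorem, for almost every $\kappa$,
\begin{equation}\label{leb}
\mu'_\delta(\kappa):=\lim_{\eps\downarrow0}\frac{\mu_\delta(I_\eps)}{2\eps}\ \text{ exists for every dyadic }\delta,\qquad
\lim_{\delta\to0}\mu'_\delta(\kappa)=0 .
\end{equation}
The second assertion holds because the total masses are summable. Fix such a $\kappa$.

\smallskip
\noindent\emph{Step 3. Freezing the volatility.}
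Take $\delta$ small and $\eps\le\delta^{1/3}$. For a stopping time $\nu$, we work on the $\F_\nu$-measurable event
\[
\Omega_\eps=\{\nu\le\zeta_{\kappa+\eps},\ \nu<\bb\wedge n,\ 0<D^\kappa_\nu\le\eps,\ |\Sigma_\nu|>\eta\}.
\]
There $M_\nu\in I_\eps$, and $M$ stays in $I_\eps$ as long as $D^\kappa$ stays positive.

Put $x=D^\kappa_\nu$. Let $q$ be the point of $\delta\mathbb N$ in $(\nu+\delta,\nu+2\delta]$. Let $\chi$ be the minimum of $q$, $\bb$ and the first zero of $D^\kappa$ after $\nu$. Lemma \ref{lem:surv}, applied conditionally to $D^\kappa$, gives $\E[\chi-\nu\mid\F_\nu]\le Cx\sqrt\delta$. Since $Y^\kappa$ has bounded drift on $[\nu,\chi]$,
\begin{equation}\label{mart}
\big|Y^\kappa_\nu-\E[Y^\kappa_\chi\mid\F_\nu]\big|\le Cx\sqrt\delta .
\end{equation}

For $s\in[\nu,q]$ and $i\in\{-1,0,1\}$, define
\[
X^{i}_s=x+\Sigma_\nu\cdot(W_s-W_\nu)+i\,(s-\nu)^{1/2+a},\qquad S^i=\{X^i>0\text{ on }[\nu,q]\}.
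\]
Then $S^{-1}\subset S^0\subset S^1$, and $X^{-1}\le D^\kappa\le X^1$ up to $q\wedge\bb$. Optional stopping and Lemma \ref{lem:surv} give $\E[X^i_q\one_{S^i}\mid\F_\nu]=x(1+O(\delta^a))$. Subtracting the cases $i=1$ and $i=-1$, we get
\begin{equation}\label{sandwich}
\E[X^1_q\one_{S^1\setminus S^{-1}}\mid\F_\nu]\le Cx\delta^a .
\end{equation}
This is a quantitative form of the classical stability of Brownian survival probabilities under such moving boundaries \cite{Uch}.

Put $\psi=(\varphi^\kappa_q(W)\wedge X^1_q)\one_{S^0}$. We claim that
\begin{equation}\label{pathwise}
|Y^\kappa_\chi-\psi|\le X^1_q\one_{S^1\setminus S^{-1}}+\Xi_q\one_{\{M_q\in I_\eps\}}+c_\delta\one_{\{\bb\le q,\ M_\bb\in I_\eps\}} .
\end{equation}

Suppose first that $q<\bb$. On $S^{-1}$ we have $\chi=q$, $M_q\in I_\eps$ and $Y^\kappa_q\le D^\kappa_q\le c_\delta\wedge X^1_q$. The left side is then at most $\Xi_q$. On $S^1\setminus S^{-1}$, both $Y^\kappa_\chi$ and $\psi$ lie in $[0,X^1_q]$. Off $S^1$, both vanish.

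Suppose next that $\bb\le q$. If $D^\kappa>0$ on $[\nu,\bb]$, then $M_\bb\in I_\eps$ and both variables lie in $[0,c_\delta]$. Otherwise $Y^\kappa_\chi=0$ and $S^{-1}$ fails, so $\psi$ is bounded by the first term on the right. This proves (\ref{pathwise}).

Let $\theta_\delta(\nu)=\min\{1,\E[\psi\mid\F_\nu]/x\}$. Since $Y^\kappa_\nu\le x$, estimates (\ref{mart})--(\ref{pathwise}) give
\begin{equation}\label{approx}
\E\big[\,|Y^\kappa_\nu-\theta_\delta(\nu)D^\kappa_\nu|\,;\ \Omega_\eps\big]\le C\eps\delta^a+\mu_\delta(I_\eps).
\end{equation}

\noindent\emph{Step 4. Passage to the limit.}
By the strong Markov property of $W$, the variable $\theta_\delta(\nu)$ is a fixed function of $(t,W_{\cdot\wedge t},D^\kappa_t,\Sigma_t)$, evaluated at $t=\nu$. Fix a path in $\cC'$, and let $t\to\zeta_\kappa$ from either side through times with $D^\kappa_t>0$. Since $\zeta_\kappa$ is not dyadic, $q$ is eventually constant. By the reflection principle,
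\[
\frac{\Pb(S^0\mid\F_t)}{D^\kappa_t}\longrightarrow\frac1{|\Sigma_{\zeta_\kappa}|}\sqrt{\frac{2}{\pi(q-\zeta_\kappa)}} .
\]
Given $S^0$, the component of $W-W_t$ along $\Sigma_t$ converges weakly to a Brownian meander \cite{DIM}. The orthogonal components remain independent Brownian motions. The functional $\varphi^\kappa_q\wedge X^1_q$ is continuous and is bounded on $S^0$. Hence $\theta_\delta(t)$ converges to an $\F_{\zeta_\kappa}$-measurable limit $\theta_\delta$.

On $\cC'$, the interval $[\zeta_{\kappa-\eps},\zeta_{\kappa+\eps}]$ shrinks to $\zeta_\kappa$, because $\Sigma_{\zeta_\kappa}\ne0$. So (\ref{approx}) implies
\begin{multline*}
\limsup_{\eps\downarrow0}\ \sup_\nu\frac1\eps\E\big[\,|Y^\kappa_\nu-\theta_\delta(D^\kappa_\nu)^+|\,;\ \cC',\ \nu\le\zeta_{\kappa+\eps}\wedge T,\ D^\kappa_\nu\le\eps\big]\\
\le C\delta^a+2\mu'_\delta(\kappa)+\Pb(\bb<T\wedge n).
\end{multline*}
The right side tends to zero with $\delta$, by Step 1 and (\ref{leb}). Taking $\nu=\zeta_{\kappa-\eps}$ shows that $Y^\kappa_{\zeta_{\kappa-\eps}}/\eps$ converges in $L^1(\cC')$ to a limit $\theta^\kappa$, and that $\theta_\delta\to\theta^\kappa$. Condition (R2) follows.
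\end{proof}

\subsection{Distance from the barriers}

\begin{lemma}\label{lem:graze}
Condition (R3) holds for almost every $\kappa>-D_0$.
\end{lemma}

\begin{proof}
Define
\[
G_0^\kappa=\cC^\kappa\cap\{K^{+,\kappa}_{\zeta_\kappa}=K^{-,\kappa}_{\zeta_\kappa}=0\},\qquad
\Theta_\eps(\kappa)=\eps^{-1}Y^\kappa_{\zeta_{\kappa-\eps}}\one_{\cC^\kappa}.
\]
By Lemma \ref{lem:slope}, $\Theta_\eps(\kappa)\to\theta^\kappa$ locally in $L^1(d\kappa\otimes d\Pb)$. In particular, $\theta^\kappa$ has a jointly measurable version. Translations are continuous in $L^1$, so $\Theta_\eps(\kappa+\eps)$ has the same limit.

Fix $t$, and work on $\{t<\zeta_\kappa\wedge T\}$. The process $X_s=e^{-rs}(V^{\kappa+\eps}_s-V^\kappa_s)$ lies in $[0,\eps e^{-rs}]$. Let
\[
\chi=\zeta_\kappa\wedge T\wedge\inf\{s\ge t:X_s=\eps e^{-rs}\text{ or }K^{+,\kappa}_s>K^{+,\kappa}_t\}.
\]
If $V^{\kappa+\eps}$ touches its upper barrier at some $s\le\zeta_\kappa$, then $X_s=\eps e^{-rs}$. Thus $K^{-,\kappa+\eps}$ and $K^{+,\kappa}$ are constant on $[t,\chi]$, and $X$ is a supermartingale there.

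On $G_0^\kappa$, either $\chi=\zeta_\kappa$ or $X_\chi=\eps e^{-r\chi}$. In both cases $X_\chi\ge X_{\zeta_\kappa}$. Therefore
\[
\frac{V^{\kappa+\eps}_t-V^\kappa_t}{\eps}\ge\E\big[e^{-r\zeta_\kappa}\Theta_\eps(\kappa+\eps)\one_{G_0^\kappa}\,\big|\,\F_t\big].
\]
Integrate over $\kappa\in[\kappa_1,\kappa_2]$ and let $\eps\downarrow0$. On $\{t<\zeta_{\kappa_1}\wedge T\}$ we obtain
\[
Y^{\kappa_2}_t\ge V^{\kappa_2}_t-V^{\kappa_1}_t\ge\int_{\kappa_1}^{\kappa_2}g(\kappa)\,d\kappa,\qquad
g(\kappa):=\inf_{s\ge0}\E\big[e^{-r\zeta_\kappa}\theta^\kappa\one_{G_0^\kappa}\,\big|\,\F_s\big].
\]
By continuity, this holds almost surely for all $t,\kappa_1,\kappa_2$ at once. Letting $\kappa_1\downarrow M_t$ gives
\[
Y^\kappa_t\ge\int_{M_t}^\kappa g(y)\,dy\qquad\text{for }t<\zeta_\kappa\wedge T .
\]

A nonnegative martingale has a positive infimum on the event that its limit is positive. So $g(\kappa)>0$ almost surely on $G_0^\kappa\cap\{\theta^\kappa>0\}$. By Fubini's theorem, almost every $\kappa$ is almost surely a Lebesgue point of $g$. Since $\kappa-M_t=\min_{s\le t}D^\kappa_s$ is bounded, we obtain on this event
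\[
\inf_{t<\zeta_\kappa}\frac{Y^\kappa_t}{\min_{s\le t}D^\kappa_s}>0 .
\]

For the upper barrier, repeat the argument with $\eps e^{-rs}-X_s$ in place of $X_s$, and with $K^+$ and $K^-$ exchanged. The extra term $\eps e^{-rs}$ is decreasing, so the supermartingale property is retained. This gives the same bound for $D^\kappa-Y^\kappa$ on $G_0^\kappa\cap\{\theta^\kappa<1\}$.
\end{proof}

\subsection{An exceptional shift}

\begin{proposition}
There is a game satisfying Assumption \ref{ass}, with Poisson signals and $\beta=0$, for which $\sqrt\lambda\,(\overline v^\lambda-v)$ does not converge.
\end{proposition}

\begin{proof}
Let $d=1$ and $L=0$. Let $T$ be the exit time of $1+W$ from $(-1,2)$. Let $U$ be a smooth truncation of $1+W$ that agrees with it up to $T$.

Put $\eps_j=(j!)^{-2}$. The intervals $[\eps_j/j,\,j\eps_j]$ are disjoint. Let $\vartheta=1/4$ on those with even $j$, and $\vartheta=1/2$ elsewhere. With $i_t=\min_{s\le t}D_s$, define
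\[
V_t=\vartheta(|i_t|)(D_t^+-i_t^+)+\int_0^{i_t^+}\vartheta(y)\,dy .
\]
The Az\'ema--Yor and balayage formulas \cite[Section VI.4]{RY} give $dV=\vartheta(|i|)\,dD^+$. Also $D^+/4\le V\le D^+/2$. Thus $V$ solves (\ref{rbsde}) with $f=rV$ and $\xi_0=V_T$, and (R1) and (R3) hold.

Fix $A>0$ and take $j\ge A$. Let $t\le\zeta_{A\eps_j}\wedge T$ with $D_t\le A\eps_j$. If $|i_t|\ge\eps_j/j$, then $|V_t-\vartheta(\eps_j)D_t^+|\le\eps_j/j$. Otherwise this difference is at most the maximum of $D^+$ on $[\zeta_{-\eps_j/j},\zeta_{\eps_j/j}]$, which is $o(\eps_j)$ in probability.

So (R2) holds at the scales $A\eps_j$, with $\theta=1/4$ along even $j$ and $\theta=1/2$ along odd $j$. The proof of Theorem \ref{thm:exp} uses (R2) only at fixed multiples of $\lambda^{-1/2}$. Along $\lambda=\eps_j^{-2}$ it gives the two limits
\[
\Phi(1/4)\,\E[e^{-r\zeta};\zeta<T]\qquad\text{and}\qquad\Phi(1/2)\,\E[e^{-r\zeta};\zeta<T],
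\]
and these are different.
\end{proof}

\section{Application to convertible bonds}\label{sec:bond}

We return to the perpetual bond of \cite{LS}. The stock follows
\[
dS_t=(r-q)S_t\,dt+\varsigma S_t\,dW_t,\qquad S_0=s,
\]
with $0<q<r$ and $\varsigma>0$. The holder receives coupons at rate $c>0$ and may convert for $L=\gamma S$. The firm may call for $U=K$. The holder has priority, so $\beta=0$. Let $\alpha>1$ be the positive root of $\frac12\varsigma^2\alpha(\alpha-1)+(r-q)\alpha=r$, and put
\[
b=\alpha\Big(1-\frac{c}{rK}\Big).
\]

\begin{proposition}
Let $\gamma s<K$, let the signals satisfy Assumption \ref{ass}(iii), and let $v^\lambda(s)$ be the upper or lower value of the bond. If $0<b<1$, that is, if $\frac{\alpha-1}{\alpha}rK<c<rK$, then
\[
\lim_{\lambda\to\infty}\sqrt\lambda\,\big(v^\lambda(s)-v(s)\big)=\varsigma K\Big(\frac{\gamma s}{K}\Big)^{\alpha}\Phi(1-b)>0 .
\]
For Poisson signals this reads
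\begin{equation}\label{bond}
v^\lambda(s)=v(s)+\frac{\varsigma K}{\sqrt{2\lambda}}\Big(\frac{\gamma s}{K}\Big)^{\alpha}\,b\log\frac1b+o(\lambda^{-1/2}).
\end{equation}
If $b\notin(0,1)$, then $v^\lambda(s)-v(s)=o(\lambda^{-1/2})$.
\end{proposition}

\begin{proof}
Let $T$ be the first time at which $\gamma S=2K$. Suppose that the game reaches $T$ and that one player stops at the first signal from then on. By (\ref{lorden}), the expected coupons and dividends during the wait are $O(1/\lambda)$. So is the probability that $\gamma S$ is below $K$ at that signal. Ending the game at $T$ with payoff $2K$ therefore changes the upper and lower values by $O(1/\lambda)$. After a smooth truncation of $L$ above $3K$, Assumption \ref{ass} holds, and (R1) is clear.

Suppose that $0<b<1$. Define
\[
v(s)=\frac cr+\Big(K-\frac cr\Big)\Big(\frac{\gamma s}K\Big)^\alpha\ \text{ for }\gamma s<K,\qquad v(s)=\gamma s\ \text{ otherwise}.
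\]
On $(0,K/\gamma)$ this function is increasing and convex, and its left derivative at $K/\gamma$ is $\gamma b<\gamma$. Hence $\gamma s<v(s)<K$ there. By the It\^o--Tanaka formula, $V=v(S)$ solves (\ref{rbsde}).

We have $Y=(1-b)D^++O(D^2)$, so the game is regular with $\theta=1-b$ and $G=\{\zeta<\infty\}$. Moreover, $|\Sigma_\zeta|=\varsigma K$ and $\E e^{-r\zeta}=(\gamma s/K)^\alpha$. Theorem \ref{thm:exp} gives the limit.

In the other cases we use the explicit unconstrained value recalled in \cite[Section 7.1]{LS}. If $b\le0$, then $v=K$ below $K/\gamma$, so $\theta=1$. If $b\ge1$, then $v(s)$ meets $\gamma s$ with smooth fit at or below $K/\gamma$, so $\theta=0$. In both cases the game is regular and $H_0(\theta)=0$.
\end{proof}

For Poisson signals and $0<b<1$, the threshold in section 3 has a simple form. To leading order, the firm calls at the first signal at which
\[
\gamma S\ge K\Big(1-\frac{\varsigma\log(1/b)}{\sqrt{2\lambda}}\Big).
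\]
It calls slightly below parity, to limit the risk that the next signal finds the conversion value above $K$.

The equation for $\alpha$ gives $\frac{\alpha-1}{\alpha}r<q$. Thus (\ref{bond}) covers a nonempty part of the case $c\le qK$, where the rate was left open in \cite{LS}. It also covers the whole case $qK<c<rK$, where the preprint of \cite{LS} reports the rate $1/\lambda$. That rate rests on its Proposition 6.2, whose proof evaluates the holder's best reply to a call at $T_1$ as the larger of two expectations. The holder sees $S_{T_1}$ before deciding, so the correct quantity is the expectation of the larger payoff. Near parity the two quantities differ by order $\lambda^{-1/2}$, which is the order of the term in (\ref{bond}).

\end{document}
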